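\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,geometry,hyperref}

\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\va}{\bs a}\newcommand{\vb}{\bs b}\newcommand{\vd}{\bs d}
\newcommand{\ve}{\bs e}\newcommand{\vh}{\bs h}\newcommand{\vp}{\bs p}
\newcommand{\vq}{\bs q}\newcommand{\vs}{\bs s}\newcommand{\vu}{\bs u}
\newcommand{\vv}{\bs v}\newcommand{\vw}{\bs w}\newcommand{\vx}{\bs x}
\newcommand{\vy}{\bs y}\newcommand{\vz}{\bs z}
\newcommand{\vB}{\bs B}\newcommand{\vD}{\bs D}\newcommand{\vF}{\bs F}
\newcommand{\vG}{\bs G}\newcommand{\vI}{\bs I}\newcommand{\vM}{\bs M}
\newcommand{\vP}{\bs P}\newcommand{\vQ}{\bs Q}\newcommand{\vR}{\bs R}
\newcommand{\vV}{\bs V}\newcommand{\vW}{\bs W}\newcommand{\vX}{\bs X}
\newcommand{\vphi}{\bs\phi}\newcommand{\vPhi}{\bs\Phi}
\newcommand{\vth}{\bs\theta}\newcommand{\vpsi}{\bs\psi}\newcommand{\vGa}{\bs\Gamma}
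\newcommand{\hh}{\widehat{\bs h}}\newcommand{\hY}{\widehat{\bs Y}}\newcommand{\hZ}{\widehat{\bs Z}}
\newcommand{\A}{\mathcal A}\newcommand{\Dk}{\mathcal D}\newcommand{\V}{\mathcal V}
\newcommand{\CC}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{|\!|\!|\,#1\,|\!|\!|}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Uniform recovery guarantees under random masks]{Uniform and Dimension-Free Recovery Guarantees for Blind Deconvolution under Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a kernel $\vh\in\CC^n$ and a signal $\vx\in\CC^n$ from $L$ randomly masked convolutions with adversarial noise of norm $\tau$. For a fixed pair with kernel coherence $\mu$, Li and Xia showed that about $\mu\log^3n$ masks let a constrained least squares model reach the error $O(\sqrt n\,\tau)$. We prove guarantees that hold, after one draw of $O(\mu\log n)$ masks, for all such kernels and all signals. They contain a term for the frequencies that the masked signal fails to excite. For a fixed signal there are no such frequencies with high probability. In that case the worst-case error of the model has exact order $\min\{\sqrt{n/L}\,\tau,\sqrt\tau\}$, and the loss falls on the kernel alone: the same model returns the signal with the optimal error $O(\tau)$, and an explicit refit gives the kernel with error $O(\tau)$. We then remove the coherence assumption by a different convex program. In particular, $O(\log n)$ masks suffice to recover every signal exactly, for every kernel with more than $n/2$ nonzero Fourier coefficients, even when a constant fraction of the frequencies is corrupted.
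\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem Setup}\label{sec:setup}
Blind deconvolution asks for two vectors $\vh,\vx\in\CC^n$ given their circular convolution $\vh\circledast\vx$. One convolution cannot determine its factors. Random mask imaging supplies the missing information by modulating the signal several times before it is blurred. The data are
\begin{equation}\label{eq:time}
\vy_l=\vh\circledast(\vd_l\odot\vx)+\vz_l,\qquad l=1,\dots,L,
\end{equation}
where $\odot$ is the entrywise product, the masks $\vd_l$ are known, and the $\vz_l$ are arbitrary errors. We use the mask class of Li and Xia \cite{LX} throughout.

\begin{defn}\label{def:g}
The vectors $\vd_1,\dots,\vd_L$ are random masks with parameter $\nu\ge1$ if their entries are independent copies of a complex random variable $g$ with $|g|\le\nu$, $\E g=0$ and $\E|g|^2=1$.
\end{defn}

Let $\vF$ be the Fourier matrix, $F_{k,j}=e^{-2\pi\mathrm i(k-1)(j-1)/n}$. Put $\hh=\vF\vh$, $\vD_g=[\vd_1,\dots,\vd_L]$, $\hY=L^{-1/2}\vF[\vy_1,\dots,\vy_L]$ and $\hZ=L^{-1/2}\vF[\vz_1,\dots,\vz_L]$. Then \eqref{eq:time} becomes
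\begin{equation}\label{eq:model}
\hY=\A(\hh\vx^T)+\hZ,\qquad \A(\vX):=L^{-1/2}(\vF\odot\vX)\vD_g .
\end{equation}
We normalize $\|\hh\|_2=\|\vx\|_2=1$. The coherence of the kernel is $\mu(\vh):=n\|\hh\|_\infty^2\in[1,n]$. The constrained least squares model is
\begin{equation}\label{eq:cls}
\min_{\vX\in\CC^{n\times n}}\ \|\hY-\A(\vX)\|_F\qquad\text{s.t.}\qquad\|\vX\|_*\le\|\hh\vx^T\|_*=1 .
\end{equation}
The main theorem of Li and Xia \cite[Theorem 2.1]{LX} concerns a fixed pair with $\mu(\vh)=\mu$ and assumes $n\gtrsim\nu^4L$. It states that, with high probability, a solution $\vX^\#$ obeys
\begin{equation}\label{eq:LX}
\|\vX^\#-\hh\vx^T\|_F\lesssim\sqrt n\,\|\hZ\|_F
\qquad\text{if}\qquad L\gtrsim C_\nu\,\mu\log^2n\,\log(n/\mu)\log\log n .
\end{equation}
They also show that the factor $\sqrt n$ is needed for \eqref{eq:cls}, up to a factor of order $\sqrt\mu\log^3n$ \cite[Theorem 2.2]{LX}.

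A physical device uses the same masks for every scene, and \eqref{eq:LX} gives no information once $\|\hZ\|_F\ge n^{-1/2}$. This leads to two questions.
\begin{enumerate}[(i)]
\item Can one draw of the masks serve all unknowns, and can the unknowns be extracted from \eqref{eq:cls} without a dimension factor?
\item Is stable recovery possible when the coherence of the kernel is not bounded at all?
\end{enumerate}

\subsection{Related Works}
\subsubsection{Random Mask Model}
Building on the lifting method of \cite{ARR}, Bahmani and Romberg \cite{BR} proved noiseless recovery of a fixed pair from Rademacher masks, with the number of masks in \eqref{eq:LX}. Their dual certificate underlies the analysis in \cite{LX}. Ling and Strohmer \cite{LS} linearized the problem by inverting $\hh$ entrywise. They need $O(\log^2n)$ masks for a fixed signal. Their method requires $\hh$ to have no zeros, and their error bound involves a condition number and holds for small noise. Eigenvector methods for the related calibration problem appear in \cite{LLB}. Modulated inputs in a known subspace are treated in \cite{Ahmed,HA}.

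\subsubsection{Other Measurement Models}
For blind deconvolution with a Gaussian subspace, Krahmer and St\"oger \cite{KS} showed that a dimension factor can occur at small noise, and proved a uniform bound at large noise. Kostin, Krahmer and St\"oger \cite{KKS} bounded the error in that model by the square root of the noise, up to a logarithm. For phase retrieval from coded diffraction patterns, Huang and Li \cite{HL} obtained exact recovery from $O(\log n)$ masks, and Cai, Jin, Wu and Xia \cite{CJWX} obtained stability with a factor $\log^2n$. Both results concern a fixed signal.

The closest precursor of our main probabilistic estimate is due to Cherapanamjeri and Nelson \cite{CN}. They control averages of a scalar Lipschitz function over $O(\log^5n)$ Hadamard transforms with Gaussian diagonals, uniformly in the input. We borrow their idea of splitting a vector by the size of its entries and conditioning on one block after another.

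\subsection{Our Contributions}
Theorem \ref{thm:main} answers Question (i). It keeps the model and the masks of \cite{LX}, needs $L\gtrsim\nu^2\mu\log n$, and holds simultaneously for all signals, all kernels of coherence at most $\mu$, and all noise. In the setting of \eqref{eq:LX} it recovers both unknowns with error $O(\|\hZ\|_F)$; see Corollary \ref{cor:fixed}. Together with Theorem \ref{thm:lower}, it also determines the worst-case error of $\vX^\#$ itself up to absolute constants.

Theorem \ref{thm:all} answers Question (ii). For an arbitrary kernel, it bounds the signal error by the noise divided by the norm of $\hh$ outside its largest coefficients. Theorem \ref{thm:minimax} shows that every method is subject to a ratio of this kind.

The upper bounds all come from one inequality, Theorem \ref{thm:iso}. It says that after masking, \emph{every} vector has its energy spread almost evenly over the frequencies. Given this inequality, the recovery proofs are deterministic and need no dual certificate.

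\subsection{Notations and Definitions}
We assume $n\ge4$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\va,\vb\rangle=\va^*\vb$. The letter $c$ denotes a positive absolute constant. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which are taken sufficiently large in hypotheses. We put $\sgn(\va)=\va/\|\va\|_2$, $\sgn(\bs0)=\bs0$, and $\dist(\va,\vb)=\min_{\theta}\|\va-e^{\mathrm i\theta}\vb\|_2$.

For a matrix $\vX$ with $n$ rows, $\vX_k$ is the transpose of its $k$-th row. The number $\tail_m(\vX)$ is the Frobenius norm of $\vX$ after its $\lfloor m\rfloor$ rows of largest norm are deleted. This also applies to column vectors. For a probability vector $\vw$ and a family $(\xi_k)_{k=1}^n$ of scalars or vectors, we write
\[
\av{\xi_k}_{\vw}:=\Big(\sum_{k=1}^nw_k\|\xi_k\|_2^2\Big)^{1/2},\qquad
\av{\xi_k}:=\Big(\frac1n\sum_{k=1}^n\|\xi_k\|_2^2\Big)^{1/2}.
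\]

Let $\vPhi=[\vphi_1,\dots,\vphi_n]:=L^{-1/2}\vD_g^T$, and define the $L\times n$ matrices $\vB_1,\dots,\vB_n$ by $\vB_k\vv:=\sum_jF_{k,j}v_j\vphi_j$. Then
\begin{equation}\label{eq:rows}
\A(\vX)_k=\vB_k\vX_k,\qquad \hY_k=\widehat h_k\vB_k\vx+\hZ_k .
\end{equation}
Thus $\widehat h_k$ is seen only through the vector $\vB_k\vx$. We define the set of \emph{dark frequencies} of $\vx$, and the norm of the kernel on it, by
\begin{equation}\label{eq:dark}
\Dk(\vx):=\{k:\|\vB_k\vx\|_2<1/2\},\qquad \rho:=\Big(\sum_{k\in\Dk(\vx)}|\widehat h_k|^2\Big)^{1/2}.
\end{equation}

\subsection{Organization}
Section \ref{sec:results} states the results. Sections \ref{sec:main} to \ref{sec:minimax} prove the recovery guarantees and the lower bounds. Section \ref{sec:iso} proves Theorem \ref{thm:iso}.

\section{Main Results}\label{sec:results}
\subsection{Incoherent Kernel Case}
Given a solution $\vX^\#$ of \eqref{eq:cls}, take a singular value decomposition $\vX^\#=\sum_i\sigma_i\vp_i\vq_i^T$ with $\sigma_1$ largest, and set $\vx^\#:=\vq_1$. We estimate the kernel by going back to the data. The \emph{refit} of a unit vector $\vx'$ is the vector $\hh'$ with entries
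\begin{equation}\label{eq:refit}
\widehat h_k':=\begin{cases}\langle\vB_k\vx',\hY_k\rangle/\|\vB_k\vx'\|_2^2,&\text{if }\|\vB_k\vx'\|_2\ge1/4,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $\hh^\#$ be the refit of $\vx^\#$.

\begin{thm}\label{thm:main}
Let the masks be as in Definition \ref{def:g}, let $1\le\mu\le n$, and assume
\[
L\gtrsim\nu^2\mu\log n .
\]
With probability at least $1-2\exp(-cL/(\nu^2\mu))$, the following holds simultaneously for all unit vectors $\hh,\vx\in\CC^n$ with $\mu(\vh)\le\mu$, all $\hZ\in\CC^{n\times L}$, and all solutions $\vX^\#$ of \eqref{eq:cls}. Here $\tau:=\|\hZ\|_F$ and $\rho$ is given by \eqref{eq:dark}.
\begin{enumerate}[(a)]
\item $\|\vX^\#-\hh\vx^T\|_F\lesssim\sqrt\tau+\rho$. If $\Dk(\vx)=\emptyset$, then also $\|\vX^\#-\hh\vx^T\|_F\lesssim(\nu+\sqrt{n/L})\,\tau$.
\item $\dist(\vx^\#,\vx)\lesssim\tau+\rho^2$.
\item $\|\hh^\#(\vx^\#)^T-\hh\vx^T\|_F\lesssim\tau+\rho$.
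\end{enumerate}
\end{thm}
\begin{proof}See Section \ref{sec:main}.\end{proof}

A signal chosen independently of the masks is unlikely to have any dark frequency. This gives a direct comparison with \eqref{eq:LX}.

\begin{coro}\label{cor:fixed}
Fix a unit vector $\vx$, and assume $L\gtrsim\nu^2\mu\log n$ and $n\ge\nu^2L$. With probability at least $1-3\exp(-cL/(\nu^2\mu))$, for all unit $\hh$ with $\mu(\vh)\le\mu$, all $\hZ$ and all solutions of \eqref{eq:cls},
\begin{gather}
\|\vX^\#-\hh\vx^T\|_F\lesssim\min\Big\{\sqrt{n/L}\,\|\hZ\|_F,\ \|\hZ\|_F^{1/2}\Big\},\label{eq:law}\\
\dist(\vx^\#,\vx)+\|\hh^\#(\vx^\#)^T-\hh\vx^T\|_F\lesssim\|\hZ\|_F .\label{eq:free}
\end{gather}
The assumption $n\ge\nu^2L$ is not needed for \eqref{eq:free}.
\end{coro}
\begin{proof}Combine Theorem \ref{thm:main} with Lemma \ref{lem:basic}(a).\end{proof}

\begin{remark}
A statement about all signals must contain a term like $\rho$ in (c). For any set $S$ of fewer than $n/L$ frequencies, there is a unit vector $\vx$ with $\vB_k\vx=\bs0$ for all $k\in S$. By \eqref{eq:rows}, the data then do not depend on the entries of $\hh$ in $S$. The term $\rho^2$ in (b) will be removed in Section \ref{sec:arb}.
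\end{remark}

\begin{remark}
The proof uses only $\|\vX^\#\|_*\le1$ and $\|\A(\vX^\#)-\hY\|_F\le\tau$. It therefore covers nuclear norm minimization under the latter constraint. The only properties of $\vF$ used in this paper are $|F_{k,j}|=1$ and $\vF^*\vF=n\vI$, so the theorems also hold for two-dimensional convolution.
\end{remark}

The next theorem shows that \eqref{eq:law} is sharp at every noise level up to a constant.

\begin{thm}\label{thm:lower}
Assume the hypotheses of Theorem \ref{thm:main} and $n\gtrsim\nu^2L$. With probability at least $1-2\exp(-cL/(\nu^2\mu))$, the following holds for all unit $\hh,\vx$ with $\mu(\vh)\le\mu$ and all $0<\tau\le1/4$. There are a noise matrix with $\|\hZ\|_F=\tau$ and a solution $\vX^\#$ of \eqref{eq:cls} such that
\[
\|\vX^\#-\hh\vx^T\|_F\ge\tfrac1{32}\min\big\{\sqrt{n/L}\,\tau,\sqrt\tau\big\}.
\]
\end{thm}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

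\begin{remark}
As in \cite[Theorem 2.2]{LX}, the bound concerns the worst solution of \eqref{eq:cls}. The solution we construct is within $\tau$ of a rank-one matrix. Hence the rank-one truncation of \cite[Remark 2.1]{LX} cannot replace the refit in \eqref{eq:free}.
\end{remark}

\subsection{Arbitrary Kernel Case}\label{sec:arb}
Without noise, \eqref{eq:rows} shows that $\vB_k\vx$ is parallel to $\hY_k$ whenever $\hY_k\ne\bs0$. This is a linear condition on $\vx$ that does not involve the kernel, in the spirit of the linearizations in \cite{LS,LLB}. Algorithm \ref{alg} enforces it with capped weights and an unsquared loss. It computes one eigenvector and solves one second-order cone program in $n$ complex unknowns. It needs neither the noise level nor the norms of the unknowns.

\begin{algorithm}[ht]
\caption{Signal recovery with capped weights}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the masks, the data $\hY$, and an integer $1\le s\le n/2$.
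\STATE Let $T$ be the $s$-th largest of the numbers $\|\hY_k\|_2$. If $T=0$, take any unit vector as $\vx^\natural$ and go to line 6.
\STATE Set $\Omega=\sum_k\min\{\|\hY_k\|_2,T\}^2$, $w_k=\min\{\|\hY_k\|_2,T\}^2/\Omega$, $\vpsi_k=\sgn(\hY_k)$ and $\vQ_k=\vI-\vpsi_k\vpsi_k^*$.
\STATE Let $\vx_0$ be a leading unit eigenvector of $\sum_kw_k\vB_k^*\vpsi_k\vpsi_k^*\vB_k$.
\STATE Let $\vv^\natural$ minimize $\sum_kw_k\|\vQ_k\vB_k\vv\|_2$ subject to $\langle\vx_0,\vv\rangle=1$, and set $\vx^\natural=\sgn(\vv^\natural)$.
\STATE \textbf{Output}: $\vx^\natural$ and its refit $\hh^\natural$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:all}
Let the masks be as in Definition \ref{def:g}, and assume $L\gtrsim\nu^2(n/s)\log n$. With probability at least $1-\exp(-cLs/(\nu^2n))$, simultaneously for all unit $\hh,\vx$ with $\tail_{2s}(\hh)>0$ and all $\hZ$, the output of Algorithm \ref{alg} satisfies
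\begin{gather}
\dist(\vx^\natural,\vx)\le85\,\frac{\tail_{s/100}(\hZ)}{\tail_{2s}(\hh)},\label{eq:all}\\
\|\hh^\natural(\vx^\natural)^T-\hh\vx^T\|_F\le4\|\hZ\|_F+\rho+\big(5+\sqrt s\,\|\hh\|_\infty\big)\dist(\vx^\natural,\vx).\label{eq:all2}
\end{gather}
\end{thm}
\begin{proof}See Section \ref{sec:all}.\end{proof}

\begin{coro}\label{cor:all}
On the event of Theorem \ref{thm:all}, the following holds for every unit vector $\vx$.
\begin{enumerate}[(a)]
\item Let $1\le\mu\le n/4$ and $s=\lfloor n/(4\mu)\rfloor$, so that $L\gtrsim\nu^2\mu\log n$ suffices. Then $\dist(\vx^\natural,\vx)\lesssim\|\hZ\|_F$ whenever $\mu(\vh)\le\mu$.
\item Let $s=\lfloor n/4\rfloor$, so that $L\gtrsim\nu^2\log n$ suffices. Then $\dist(\vx^\natural,\vx)=0$ whenever $\hh$ has more than $n/2$ nonzero entries and $\hZ$ has at most $n/400$ nonzero rows.
\end{enumerate}
\end{coro}
\begin{proof}
In (a), $\tail_{2s}(\hh)^2\ge1-2s\mu/n\ge1/2$. In (b), the numerator in \eqref{eq:all} is zero and the denominator is positive.
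\end{proof}

\begin{remark}
Let $\hh$ be proportional to $(\sqrt n,1,\dots,1)^T$. Then $\mu(\vh)\ge n/2$, so \eqref{eq:LX} does not apply. Theorem \ref{thm:all} still recovers every signal with error $O(\|\hZ\|_F)$ from $O(\nu^2\log n)$ masks. In \cite[Corollary 2.1]{LX}, this number of masks is reached for a short kernel and a sparse signal with separated entries.
\end{remark}

The tail of $\hh$ limits every method, even one that is given the kernel.

\begin{thm}\label{thm:minimax}
Take any masks with entries bounded by $\nu$, any unit $\hh$ and any $\tau\ge0$. There are unit vectors $\vx^+,\vx^-$ and a matrix $\hY$ such that $\|\hY-\A(\hh(\vx^\pm)^T)\|_F\le\tau$ for both signs, and
\[
\dist(\vx^+,\vx^-)\ge\min\Big\{1,\frac{\tau}{\nu\,\tail_{n/(4L)}(\hh)}\Big\}.
\]
The minimum is read as $1$ if the tail vanishes.
\end{thm}
\begin{proof}See Section \ref{sec:minimax}.\end{proof}

\begin{remark}
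Since the tail is at most one, \eqref{eq:free} is optimal among all estimators, up to a factor of order $\nu$. A kernel that is flat on $n/\mu$ frequencies, with $\mu$ dividing $n$, shows that $L>\mu/4$ is necessary.

For Rademacher masks, uniform recovery also needs $L\ge\log_2n$. Otherwise $\vphi_j=\vphi_{j'}$ for some $j\ne j'$. The pair $\vx=\ve_j$, $\widehat h_k=n^{-1/2}\overline{F_{k,j}}$ then gives the same data as the corresponding pair for $j'$. Both have coherence one and no dark frequency.

Thus the number of masks has optimal order in Corollary \ref{cor:all}(b), and in Theorem \ref{thm:main} when $\mu$ is bounded. For growing $\mu$ we prove optimality only up to a factor $\log n$.
\end{remark}

\subsection{Mean Isometry of Random Masks}
For a fixed $k$, the matrix $\vB_k$ has a large null space. However, no vector is badly distorted by many of the $\vB_k$.

\begin{thm}\label{thm:iso}
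Let the masks be as in Definition \ref{def:g}, let $0<\delta<1$, and assume $L\gtrsim\nu^2\delta^{-2}\log(n/\delta)$. With probability at least $1-\exp(-c\delta^2L/\nu^2)$,
\begin{equation}\label{eq:iso}
\frac1n\sum_{k=1}^n\big(\|\vB_k\vv\|_2-\|\vv\|_2\big)^2\le\delta^2\|\vv\|_2^2\qquad\text{for all }\vv\in\CC^n .
\end{equation}
In particular, $|\Dk(\vx)|\le4\delta^2n$ for every unit vector $\vx$.
\end{thm}
\begin{proof}See Section \ref{sec:iso}.\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Our only probabilistic tool is Talagrand's inequality, in the form of \cite[Theorem 2.1.13]{Tao}. If $\vd$ has independent complex entries bounded by $\nu$, and $f$ is real-valued, convex and $1$-Lipschitz, then
\[
\mathbb P\{|f(\vd)-\E f(\vd)|\ge\lambda\nu\}\le Ce^{-c\lambda^2}\qquad\text{for all }\lambda>0,
\]
with absolute constants $C,c>0$.

\begin{lem}\label{lem:conc}
There is an absolute constant $C_0\ge1$ with the following property. Let $\vd$ be as above, and let $N$ be a seminorm with $N(\cdot)\le\Lambda\|\cdot\|_2$. For every $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,
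\[
\big|N(\vd)-(\E N(\vd)^2)^{1/2}\big|\le C_0\nu\Lambda\sqrt\lambda .
\]
\end{lem}
\begin{proof}
Apply Talagrand's inequality to $N/\Lambda$. Integrating its tail also gives $0\le(\E N^2)^{1/2}-\E N\le(\operatorname{Var}N)^{1/2}\lesssim\nu\Lambda$.
\end{proof}

\begin{lem}\label{lem:basic}
\begin{enumerate}[(a)]
\item If $L\gtrsim\nu^2\log n$ and $\vx$ is a fixed unit vector, then $\Dk(\vx)=\emptyset$ with probability at least $1-e^{-cL/\nu^2}$.
\item With probability at least $1-e^{-L}$, all unit vectors $\vy\in\CC^L$ satisfy
\[
\tfrac67\sqrt{n/L}-4C_0\nu\le\|\vPhi^*\vy\|_2\le\tfrac87\sqrt{n/L}+4C_0\nu .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Both $\|\vB_k\vx\|_2$ and $\|\vPhi^*\vy\|_2$ are seminorms of the mask entries with $\Lambda=L^{-1/2}$. Their second moments are $1$ and $n/L$. For (a), use Lemma \ref{lem:conc} with $\lambda=L/(2C_0\nu)^2$ and sum over $k$.

For (b), take a $1/8$-net of the unit sphere of $\CC^L$ with at most $17^{2L}\le e^{6L}$ points, and use $\lambda=7L$. With probability at least $1-e^{-L}$, we have $\big|\|\vPhi^*\vy\|_2-\sqrt{n/L}\big|\le3C_0\nu$ on the net. Moving to a nearest net point changes $\|\vPhi^*\vy\|_2$ by at most $\|\vPhi\|/8$. This gives first $\|\vPhi\|\le\frac87(\sqrt{n/L}+3C_0\nu)$ and then the lower bound.
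\end{proof}

The next two lemmas are deterministic. For a unit vector $\vx$, put
\[
\vth_k:=\sgn(\vB_k\vx),\qquad\vP_k:=\vI-\vth_k\vth_k^* .
\]
Thus $\vP_k$ is an orthogonal projection with $\vP_k\vB_k\vx=\bs0$.

\begin{lem}\label{lem:weights}
Assume \eqref{eq:iso}. Let $\vx$ be a unit vector, $\vw$ a probability vector, and $\varepsilon\ge\delta\sqrt{n\|\vw\|_\infty}$. Then
\begin{align}
\av{\|\vB_k\vv\|_2-\|\vv\|_2}_{\vw}&\le\varepsilon\|\vv\|_2&&\text{for all }\vv,\label{eq:w1}\\
\av{\langle\vth_k,\vB_k\vv\rangle}_{\vw}&\le14\varepsilon\|\vv\|_2&&\text{for all }\vv\perp\vx .\label{eq:w2}
\end{align}
Moreover, if $\vV\in\CC^{n\times n}$ satisfies $\vV_k\perp\vx$ for all $k$, then
\begin{equation}\label{eq:w3}
\sum_k\sqrt{w_k}\,\|\vB_k\vV_k\|_2\le(1+\varepsilon)\|\vV\|_*,\qquad
\sum_k\sqrt{w_k}\,|\langle\vth_k,\vB_k\vV_k\rangle|\le14\varepsilon\|\vV\|_* .
\end{equation}
\end{lem}
\begin{proof}
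Since $\av{\cdot}_{\vw}\le\sqrt{n\|\vw\|_\infty}\,\av{\cdot}$, \eqref{eq:w1} follows from \eqref{eq:iso}.

For \eqref{eq:w2}, let $\|\vv\|_2=1$. Consider the six unit vectors $\vx$, $\vv$ and $(\vx+\omega\vv)/\sqrt2$ with $\omega\in\{\pm1,\pm\mathrm i\}$. Let $\chi_k$ be the maximum of $|\|\vB_k\vz\|_2-1|$ over these six vectors $\vz$. Then $\av{\chi_k}\le\sqrt6\,\delta$. If $\chi_k\ge1/2$, then $|\langle\vth_k,\vB_k\vv\rangle|\le1+\chi_k\le3\chi_k$. If $\chi_k<1/2$, then
\[
2\re\big(\omega\langle\vB_k\vx,\vB_k\vv\rangle\big)=\Big\|\vB_k\frac{\vx+\omega\vv}{\sqrt2}\Big\|_2^2-\Big\|\vB_k\frac{\vx-\omega\vv}{\sqrt2}\Big\|_2^2\le4\chi_k
\]
for each $\omega$. Hence $|\langle\vB_k\vx,\vB_k\vv\rangle|\le2\sqrt2\chi_k$, while $\|\vB_k\vx\|_2\ge1/2$. In both cases $|\langle\vth_k,\vB_k\vv\rangle|\le4\sqrt2\chi_k$. As $4\sqrt{12}<14$, \eqref{eq:w2} follows.

By the singular value decomposition and the triangle inequality, it suffices to prove \eqref{eq:w3} for $\vV=\vp\vq^T$ with unit vectors $\vp$ and $\vq\perp\vx$. Then $\vV_k=p_k\vq$, and the Cauchy--Schwarz inequality reduces the two claims to \eqref{eq:w1} and \eqref{eq:w2}.
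\end{proof}

\begin{lem}\label{lem:refit}
Assume \eqref{eq:iso}. For every unit vector $\vx'$ with refit $\hh'$,
\[
\|\hh'(\vx')^T-\hh\vx^T\|_F\le4\|\hZ\|_F+\rho+\big(5+4\delta\sqrt{\mu(\vh)}\big)\dist(\vx',\vx).
\]
\end{lem}
\begin{proof}
The product $\hh'(\vx')^T$ does not change when $\vx'$ is multiplied by a phase. We may therefore assume that $\vv:=\vx-\vx'$ has norm $\dist(\vx',\vx)$. We claim that
\[
|\widehat h_k'-\widehat h_k|\le4|\widehat h_k|\,\|\vB_k\vv\|_2+4\|\hZ_k\|_2+|\widehat h_k|\,\mathbf 1_{k\in\Dk(\vx)} .
\]
If $\|\vB_k\vx'\|_2\ge1/4$, this follows from $\hY_k=\widehat h_k\vB_k\vx'+\widehat h_k\vB_k\vv+\hZ_k$. Otherwise $\widehat h_k'=0$, and either $k\in\Dk(\vx)$ or $\|\vB_k\vv\|_2\ge1/4$, so the claim holds again. Now \eqref{eq:w1} with $w_k=|\widehat h_k|^2$ gives
\[
\|\hh'-\hh\|_2\le4\big(1+\delta\sqrt{\mu(\vh)}\big)\|\vv\|_2+4\|\hZ\|_F+\rho .
\]
Finally, $\hh'(\vx')^T-\hh\vx^T=(\hh'-\hh)(\vx')^T-\hh\vv^T$.
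\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varepsilon=1/400$ and $\delta=\varepsilon/\sqrt\mu$. Since $\mu\le n$, we have $\log(n/\delta)\lesssim\log n$. So \eqref{eq:iso} and Lemma \ref{lem:basic}(b) both hold with the stated probability. We work on this event, which depends only on the masks.

Write $\vu=\hh$ and $\vX=\vX^\#$. Lemma \ref{lem:weights} applies with $w_k=|u_k|^2$. Since $\vu\vx^T$ is feasible, the matrix $\vR:=\A(\vX-\vu\vx^T)$ has norm $\eta:=\|\vR\|_F\le2\tau$. Decompose
\[
\vX=\va\vx^T+\vV,\quad\va:=\vX\overline\vx,\qquad\text{and}\qquad
\vV=\vu\vv^T+\vW,\quad\vv:=\vV^T\overline\vu .
\]
The vectors $\vV_k$, $\vv$ and $\vW_k$ are orthogonal to $\vx$, and $\vu^*\vW=\bs0$. By \eqref{eq:rows},
\begin{equation}\label{eq:R}
\vR_k=(a_k-u_k)\vB_k\vx+\vB_k\vV_k,\qquad\vB_k\vV_k=u_k\vB_k\vv+\vB_k\vW_k .
\end{equation}
Set $\zeta:=1-\re\langle\vu,\va\rangle$.

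\textbf{Step 1: Consequences of the constraint.}
Let $\vW=\sum_i\sigma_i'\vp_i'(\vq_i')^T$ be a singular value decomposition with all $\sigma_i'>0$. Then $\vp_i'\perp\vu$ and $\vq_i'\perp\vx$, so $\vu\vx^T+\sum_i\vp_i'(\vq_i')^T$ has operator norm one. Its trace inner product with $\vX$ is $\langle\vu,\va\rangle+\|\vW\|_*$. Since $\|\vX\|_F\le\|\vX\|_*\le1$, we obtain
\begin{equation}\label{eq:cone}
\|\vW\|_*\le\zeta,\qquad
\|\va-\vu\|_2^2\le\|\vX-\vu\vx^T\|_F^2=\|\vX\|_F^2-1+2\zeta\le2\zeta .
\end{equation}

\textbf{Step 2: Bound $\vV$ in terms of $\zeta$.}
Applying $\vP_k$ to \eqref{eq:R} eliminates $\va$ and gives $u_k\vP_k\vB_k\vv=\vP_k\vR_k-\vP_k\vB_k\vW_k$. We take norms, multiply by $|u_k|$, and sum. By \eqref{eq:w3} and \eqref{eq:cone},
\[
\sum_kw_k\|\vP_k\vB_k\vv\|_2\le\eta+(1+\varepsilon)\zeta .
\]
Since $\|\vP_k\vB_k\vv\|_2\ge\|\vB_k\vv\|_2-|\langle\vth_k,\vB_k\vv\rangle|$, the left side is at least $(1-15\varepsilon)\|\vv\|_2$ by \eqref{eq:w1} and \eqref{eq:w2}. Hence $\|\vv\|_2\le2\eta+2\zeta$, and
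\begin{equation}\label{eq:V}
\|\vV\|_*\le\|\vv\|_2+\|\vW\|_*\le2\eta+3\zeta .
\end{equation}

\textbf{Step 3: Bound $\zeta$.}
The inner product of \eqref{eq:R} with $\vth_k$ gives
\begin{equation}\label{eq:ak}
|a_k-u_k|\le2\|\vR_k\|_2+2|\langle\vth_k,\vB_k\vV_k\rangle|\qquad\text{for }k\notin\Dk(\vx).
\end{equation}
We use \eqref{eq:ak} and \eqref{eq:w3} outside $\Dk(\vx)$, and the Cauchy--Schwarz inequality and \eqref{eq:cone} on $\Dk(\vx)$. This yields
\[
\zeta\le\sum_k|u_k||a_k-u_k|\le2\eta+28\varepsilon\|\vV\|_*+\rho\sqrt{2\zeta}\le2.14\,\eta+0.21\,\zeta+\rho^2+0.5\,\zeta ,
\]
where the last step uses \eqref{eq:V}. Therefore
\begin{equation}\label{eq:key}
\zeta\le8\eta+4\rho^2,\qquad\|\vV\|_*\le26\eta+12\rho^2 .
\end{equation}

\textbf{Step 4: Conclusion.}
The first bound in (a) follows from \eqref{eq:cone} and \eqref{eq:key}. If $\Dk(\vx)=\emptyset$, then $\rho=0$. Since $\|\vB_k\|=\|\vPhi\|$, \eqref{eq:ak} gives $\|\va-\vu\|_2\le2\eta+2\|\vPhi\|\|\vV\|_F$. Thus
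\[
\|\vX-\vu\vx^T\|_F\le\|\va-\vu\|_2+\|\vV\|_F\lesssim(1+\|\vPhi\|)\tau\lesssim(\nu+\sqrt{n/L})\tau .
\]

For (b), let $\gamma$ be the norm of the component of $\vx^\#$ orthogonal to $\vx$, so that $\dist(\vx^\#,\vx)\le\sqrt2\gamma$. We have
\[
\sigma_1\vx^\#=\vX^T\overline{\vp_1}=(\va^T\overline{\vp_1})\vx+\vV^T\overline{\vp_1},\qquad\sigma_1\ge|\vu^*\vX\overline\vx|\ge1-\zeta .
\]
If $\zeta\le1/2$, it follows that $\gamma\le2\|\vV\|_*$. Otherwise $\gamma\le1\le2\zeta$. In both cases \eqref{eq:key} gives (b). Part (c) follows from (b) and Lemma \ref{lem:refit}, since $\rho\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We perturb a single row inside the null space of $\A$. This direction comes from \cite[Section 5]{LX}, which builds on \cite{KS}. Here we take a step of explicit length along it.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Work on the event of Section \ref{sec:main}. Since $n\gtrsim\nu^2L$, we have $n\ge32L$, and Lemma \ref{lem:basic}(b) gives $\vB_k\vB_k^*=\vPhi\vPhi^*\succeq\frac n{4L}\vI$. By \eqref{eq:iso}, there is an index $k$ with $\|\vB_k\vx\|_2\le2$. Let $\vq$ be the orthogonal projection of $\vx$ onto the range of $\vB_k^*$. Then $\vB_k(\vx-\vq)=\bs0$ and
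\[
\|\vq\|_2^2=(\vB_k\vx)^*(\vB_k\vB_k^*)^{-1}\vB_k\vx\le16L/n\le1/2 .
\]

By \eqref{eq:w1}, $\|\A(\hh\vx^T)\|_F\in[1/2,2]$. So $\beta:=\tau/\|\A(\hh\vx^T)\|_F$ satisfies $\tau/2\le\beta\le2\tau\le1/2$. Choose $\alpha\in\CC$ with $\re(\overline{\widehat h_k}\alpha)=0$ and $|\alpha|=\min\{\sqrt{\beta/2},\frac\beta8\sqrt{n/L}\}$. Define
\[
\hZ:=-\beta\A(\hh\vx^T),\qquad\vX^\#:=(1-\beta)\hh\vx^T+\alpha\ve_k(\vx-\vq)^T .
\]
Then $\|\hZ\|_F=\tau$ and $\A(\vX^\#)=\hY$. Also,
\[
\|\vX^\#\|_*\le\|(1-\beta)\hh+\alpha\ve_k\|_2+|\alpha|\|\vq\|_2\le\sqrt{(1-\beta)^2+|\alpha|^2}+\frac\beta2\le1-\beta+|\alpha|^2+\frac\beta2\le1 .
\]
Hence $\vX^\#$ solves \eqref{eq:cls}. Applying the error matrix to $\overline\vx$, we find
\[
\|\vX^\#-\hh\vx^T\|_F\ge\big\|-\beta\hh+\alpha(1-\|\vq\|_2^2)\ve_k\big\|_2\ge\frac{|\alpha|}2\ge\frac1{32}\min\big\{\sqrt{n/L}\,\tau,\sqrt\tau\big\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{sec:all}
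The weights in Algorithm \ref{alg} depend on the masks and on the noise. This causes no difficulty, because Lemma \ref{lem:weights} holds for all weights at once.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $\varepsilon=1/400$. With the stated probability, \eqref{eq:iso} holds with $\delta=\varepsilon\sqrt{s/n}$. On this event \eqref{eq:all2} follows from Lemma \ref{lem:refit}, so it remains to prove \eqref{eq:all}.

Let $O$ index the $\lfloor s/100\rfloor$ largest rows of $\hZ$. Write $\tau_0=\tail_{s/100}(\hZ)$ and $\sigma=\tail_{2s}(\hh)$. We may assume $\tau_0\le\sigma/60$, since otherwise the right side of \eqref{eq:all} exceeds $\sqrt2$.

\textbf{Step 1: The weights.}
Let $K$ be the complement of $O\cup\Dk(\vx)\cup\{k:\|\hY_k\|_2>T\}$. It omits at most $s/100+4\varepsilon^2s+s\le2s$ indices. By \eqref{eq:rows},
\[
\sqrt\Omega\ge\Big(\sum_{k\in K}\|\hY_k\|_2^2\Big)^{1/2}\ge\frac\sigma2-\tau_0\ge\frac\sigma3 .
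\]
In particular $T>0$, and $\xi:=\tau_0/\sqrt\Omega\le3\tau_0/\sigma\le1/20$. Since $\Omega\ge sT^2$, we have $w_k\le1/s$. Thus Lemma \ref{lem:weights} applies, and $\sum_{k\in O}w_k\le1/100$. Below we discard the indices with $w_k=0$, so that each $\vpsi_k$ is a unit vector.

\textbf{Step 2: The initial vector.}
Put $\chi_k:=\|\vP_k\vpsi_k\|_2\le1$. When $\vB_k\vx\ne\bs0$, both $\chi_k^2$ and $\|\vQ_k\vth_k\|_2^2$ equal $1-|\langle\vth_k,\vpsi_k\rangle|^2$. Also $\vP_k\hY_k=\vP_k\hZ_k$, so $w_k\chi_k^2\le\|\hZ_k\|_2^2/\Omega$. These facts give
\begin{equation}\label{eq:chi}
\|\vQ_k\vB_k\vx\|_2=\chi_k\|\vB_k\vx\|_2,\qquad\sum_{k\notin O}w_k\chi_k^2\le\xi^2 .
\end{equation}
Hence $\av{\chi_k}_{\vw}^2\le1/400+1/100=1/80$. By \eqref{eq:w1} and $\chi_k\le1$,
\begin{equation}\label{eq:chi2}
\av{\chi_k\vB_k\vv}_{\vw}\le(80^{-1/2}+\varepsilon)\|\vv\|_2\le\tfrac18\|\vv\|_2\qquad\text{for all }\vv .
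\end{equation}

Define $\vM\vv:=(\sqrt{w_k}\langle\vpsi_k,\vB_k\vv\rangle)_k$, so that $\vx_0$ is a leading eigenvector of $\vM^*\vM$. We have $|\langle\vpsi_k,\vB_k\vv\rangle|\le|\langle\vth_k,\vB_k\vv\rangle|+\chi_k\|\vB_k\vv\|_2$. Thus \eqref{eq:w2} and \eqref{eq:chi2} show that
\[
\|\vM\vv\|_2\le(14\varepsilon+\tfrac18)\|\vv\|_2\le\tfrac15\|\vv\|_2\qquad\text{for }\vv\perp\vx .
\]
On the other hand, \eqref{eq:w1}, \eqref{eq:chi} and \eqref{eq:chi2} give $\|\vM\vx\|_2\ge1-\varepsilon-\frac18>\frac15$. Therefore $\langle\vx_0,\vx\rangle\ne0$. By the Courant--Fischer theorem, the second singular value of $\vM$ is at most $1/5$. That is,
\begin{equation}\label{eq:gap}
\|\vM\vv\|_2\le\tfrac15\|\vv\|_2\qquad\text{for }\vv\perp\vx_0 .
\end{equation}

\textbf{Step 3: The convex program.}
We use the splitting argument familiar from $\ell_1$ decoding \cite{CT}. For an index set $S$, define the seminorm $\Psi_S(\vz)=\sum_{k\in S}w_k\|\vQ_k\vB_k\vz\|_2$. The objective is $\Psi=\Psi_O+\Psi_{O^c}$. The vector $\vx':=\vx/\langle\vx_0,\vx\rangle$ is feasible, and $\vv:=\vv^\natural-\vx'$ is orthogonal to $\vx_0$. Optimality gives
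\[
\Psi_O(\vx')+\Psi_{O^c}(\vx')\ge\Psi(\vx'+\vv)\ge\Psi_O(\vx')-\Psi_O(\vv)+\Psi_{O^c}(\vv)-\Psi_{O^c}(\vx').
\]
Hence $\Psi(\vv)-2\Psi_O(\vv)\le2\Psi_{O^c}(\vx')$. By \eqref{eq:w1}, \eqref{eq:gap}, \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\begin{gather*}
\Psi(\vv)\ge(1-\varepsilon-\tfrac15)\|\vv\|_2\ge\tfrac34\|\vv\|_2,\qquad
\Psi_O(\vv)\le\tfrac{1+\varepsilon}{10}\|\vv\|_2\le\tfrac18\|\vv\|_2,\\
\Psi_{O^c}(\vx')\le(1+\varepsilon)\xi\|\vx'\|_2\le2\xi\|\vx'\|_2 .
\end{gather*}
It follows that $\|\vv\|_2\le8\xi\|\vx'\|_2$, and
\[
\dist(\vx^\natural,\vx)\le\|\sgn(\vx'+\vv)-\sgn(\vx')\|_2\le\frac{2\|\vv\|_2}{\|\vx'\|_2}\le16\xi\le\frac{48\tau_0}\sigma .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{sec:minimax}
\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $S$ index the $\lfloor n/(4L)\rfloor$ largest entries of $\hh$, and put $\sigma=\tail_{n/(4L)}(\hh)$. Fix any unit vector $\vx$. The subspace
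\[
\{\vv:\vv\perp\vx\text{ and }\vB_k\vv=\bs0\text{ for all }k\in S\}
\]
has dimension at least $n-n/4-1\ge n/2$. The sum of $\|\A(\hh\vv^T)\|_F^2$ over an orthonormal basis of it is at most $\sum_{k\notin S}|\widehat h_k|^2\|\vB_k\|_F^2\le\nu^2n\sigma^2$. So one basis vector $\vv$ satisfies $\|\A(\hh\vv^T)\|_F\le\sqrt2\nu\sigma$.

Let $\beta=2^{-1/2}\min\{1,\tau/(\nu\sigma)\}$, and set
\[
\vx^\pm=\sqrt{1-\beta^2}\,\vx\pm\beta\vv,\qquad\hY=\sqrt{1-\beta^2}\,\A(\hh\vx^T).
\]
Both residuals are at most $\sqrt2\beta\nu\sigma\le\tau$. Since $\langle\vx^+,\vx^-\rangle=1-2\beta^2\ge0$, we have $\dist(\vx^+,\vx^-)=2\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:iso}}\label{sec:iso}
We add the entries of $\vv$ in dyadic blocks, from large to small, and follow a smoothed version of the left side of \eqref{eq:iso}. As in \cite{CN}, the concentration of a new block pays for a union bound over the earlier ones. A second-order expansion and a summation by parts then let us add up the blocks without losing further logarithms.

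\begin{proof}[Proof of Theorem \ref{thm:iso}]
Put $\kappa=\delta/3200$, and define $t$ by $\kappa=2C_0\nu\sqrt{t/L}$. The assumption on $L$ gives $t\ge16\log(2n/\kappa)$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\av{\vB_k\va}^2=\sum_j|a_j|^2\|\vphi_j\|_2^2\qquad\text{for all }\va\in\CC^n .
\end{equation}
Let $\V$ be the finite set of vectors of norm at most $1/2$ whose entries lie in $\kappa n^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)$. For $\vs\in\V$, define
\begin{gather*}
r_k(\vs):=\big(1+\|\vB_k\vs\|_2^2-\|\vs\|_2^2\big)^{1/2},\qquad
\vG_k(\vs):=\Big(1-\frac1{r_k(\vs)}\Big)\vB_k\vs,\\
E(\vs):=\av{r_k(\vs)-1},\qquad M:=\max_{\vs\in\V}E(\vs).
\end{gather*}
Note that $r_k(\vs)\ge\max\{1/2,\|\vB_k\vs\|_2\}$. The main task is to prove $M\le196\kappa$.

Call $(m,\vs,\va)$ \emph{admissible} if $1\le m\le n$, the vectors $\vs$ and $\va$ have disjoint supports of size at most $m$ each, and $\vs+\va\in\V$. Then $\vs,\va\in\V$ as well. An entry of a vector in $\V$ takes at most $4n/\kappa^2$ values. So for each $m$ there are at most $(2n/\kappa)^{4m}\le e^{mt/4}$ admissible triples. For such a triple, write
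\[
\alpha:=\sqrt m\,\|\va\|_\infty\ge\|\va\|_2,\qquad\vGa_k:=\vG_k(\vs+\va)-\vG_k(\vs).
\]

\textbf{Step 1: The good event.}
We show that, with probability at least $1-e^{-t/2}$,
\begin{gather}
\big|\|\vphi_j\|_2-1\big|\le\kappa,\label{eq:E1}\\
\av{\langle\sgn(\vB_k\vs),\vB_k\va\rangle}\le\kappa\alpha,\label{eq:E2}\\
\Big|\frac1n\sum_k\langle\vGa_k,\vB_k\vb\rangle\Big|\le\kappa\,\av{\vGa_k}\,\Big(\frac{\|\vb\|_2}{\sqrt t}+\sqrt m\,\|\vb\|_\infty\Big)\label{eq:E3}
\end{gather}
for all $j$, all admissible triples, and all $\vb\in\CC^n$ that vanish on the support of $\vs+\va$.

By Lemma \ref{lem:conc} with $\Lambda=L^{-1/2}$, \eqref{eq:E1} fails for a given $j$ with probability at most $e^{-t}$.

Now fix an admissible triple. For \eqref{eq:E2}, condition on the $\vphi_j$ with $j$ in the support of $\vs$. The left side becomes a seminorm of the remaining mask entries. Its second moment is at most $\|\va\|_2^2/L$, and by \eqref{eq:parseval} we may take $\Lambda=\|\va\|_\infty/\sqrt L$. Lemma \ref{lem:conc} with $\lambda=mt$ bounds it by $\alpha(1+C_0\nu\sqrt t)/\sqrt L\le\kappa\alpha$, except with probability $e^{-mt}$.

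For \eqref{eq:E3}, let $J$ be the support of $\vs+\va$, and condition on the $\vphi_j$ with $j\in J$. This fixes the vectors $\vq_j:=\frac1n\sum_k\overline{F_{k,j}}\vGa_k$. They satisfy
\[
\sum_j\|\vq_j\|_2^2=\av{\vGa_k}^2,\qquad\frac1n\sum_k\langle\vGa_k,\vB_k\vb\rangle=\sum_{j\notin J}b_j\langle\vq_j,\vphi_j\rangle .
\]
Let $N$ be the supremum of the modulus of the last sum over $\|\vb\|_2\le1$ and $\|\vb\|_\infty\le(mt)^{-1/2}$. It is a seminorm of the remaining mask entries, and
\[
N^2\le\sum_{j\notin J}|\langle\vq_j,\vphi_j\rangle|^2,\qquad N\le(mt)^{-1/2}\sum_{j\notin J}\|\vq_j\|_2\|\vphi_j\|_2 .
\]
The first inequality gives $\E N^2\le\av{\vGa_k}^2/L$. The second allows $\Lambda=\av{\vGa_k}/\sqrt{mtL}$. By Lemma \ref{lem:conc} with $\lambda=mt$,
\[
N\le(1+C_0\nu)\av{\vGa_k}/\sqrt L\le\kappa\,\av{\vGa_k}/\sqrt t,
\]
except with probability $e^{-mt}$. Rescaling $\vb$ gives \eqref{eq:E3}.

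The total failure probability is at most $ne^{-t}+2\sum_{m\ge1}e^{-3mt/4}\le e^{-t/2}$, which has the form stated in the theorem. The rest of the proof is deterministic.

\textbf{Step 2: A single block.}
For an admissible triple, put $\chi_k:=\|\vB_k\va\|_2-\|\va\|_2$. We claim that
\begin{equation}\label{eq:block}
\av{\chi_k}\le3\kappa\alpha .
\end{equation}
We use decoupling by a random subset, as in \cite{BT}. Split $\va=\va'+\va''$ by assigning each entry to one of the two parts independently with probability $1/2$. Let $\E'$ denote the average over this choice. Put
\[
\beta_k=\|\vB_k\va\|_2,\qquad\beta=\Big(\sum_j|a_j|^2\|\vphi_j\|_2^2\Big)^{1/2},\qquad\gamma_k'=|\langle\sgn(\vB_k\va'),\vB_k\va''\rangle| .
\]
Expanding the inner products gives
\[
\E'\langle\vB_k\va',\vB_k\va''\rangle=\tfrac14(\beta_k^2-\beta^2),\qquad\E'\|\vB_k\va'\|_2^2=\tfrac14(\beta_k^2+\beta^2).
\]
By the Cauchy--Schwarz inequality, $|\beta_k^2-\beta^2|\le2(\beta_k+\beta)(\E'(\gamma_k')^2)^{1/2}$. Hence $(\beta_k-\beta)^2\le4\E'(\gamma_k')^2$. Each triple $(m,\va',\va'')$ is admissible, so \eqref{eq:E2} gives $\av{\beta_k-\beta}\le2\kappa\alpha$. By \eqref{eq:E1}, $|\beta-\|\va\|_2|\le\kappa\alpha$. This proves \eqref{eq:block}.

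\textbf{Step 3: Adding one block.}
We claim that every admissible triple satisfies
\begin{gather}
E(\vs+\va)^2-E(\vs)^2\le\frac2n\re\sum_k\langle\vG_k(\vs),\vB_k\va\rangle+137\kappa(M+\kappa)\alpha^2,\label{eq:inc}\\
\av{\vGa_k}\le19(M+\kappa)\alpha .\label{eq:Gamma}
\end{gather}
Write $r_k=r_k(\vs)$, $r_k'=r_k(\vs+\va)$, $p_k=1-1/r_k$ and $\gamma_k=|\langle\sgn(\vB_k\vs),\vB_k\va\rangle|$. Since $r_k\ge1/2$, we have $|p_k|\le1$ and $\av{p_k}\le2M$. As the supports are disjoint,
\begin{equation}\label{eq:sq}
(r_k')^2-r_k^2=2\re\langle\vB_k\vs,\vB_k\va\rangle+\chi_k\big(\|\vB_k\va\|_2+\|\va\|_2\big).
\end{equation}
Here $|\langle\vB_k\vs,\vB_k\va\rangle|\le r_k\gamma_k$ and $\|\vB_k\va\|_2+\|\va\|_2\le r_k+r_k'+\frac12\le2(r_k+r_k')$. Dividing by $r_k+r_k'$ gives $|r_k'-r_k|\le2\gamma_k+2|\chi_k|$. By \eqref{eq:E2} and \eqref{eq:block},
\begin{equation}\label{eq:dr}
\av{r_k'-r_k}\le8\kappa\alpha .
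\end{equation}
Direct expansion, followed by \eqref{eq:sq}, shows that
\begin{align*}
(r_k'-1)^2-(r_k-1)^2&=p_k\big((r_k')^2-r_k^2\big)+\frac{(r_k'-r_k)^2}{r_k}\\
&=2\re\langle\vG_k(\vs),\vB_k\va\rangle+2\|\va\|_2p_k\chi_k+p_k\chi_k^2+\frac{(r_k'-r_k)^2}{r_k}.
\end{align*}
The averages over $k$ of the last three terms are at most $12\kappa M\alpha^2$, $9\kappa^2\alpha^2$ and $128\kappa^2\alpha^2$. This proves \eqref{eq:inc}. Next,
\[
\vGa_k=\frac{r_k'-r_k}{r_kr_k'}\vB_k(\vs+\va)+p_k\vB_k\va,
\]
so $\|\vGa_k\|_2\le2|r_k'-r_k|+|p_k|\|\va\|_2+|\chi_k|$. With \eqref{eq:block} and \eqref{eq:dr}, this gives \eqref{eq:Gamma}.

\textbf{Step 4: Summation over the blocks.}
Take $\vv\in\V$ with $E(\vv)=M$, and rank its entries by decreasing modulus. For $0\le i\le I:=\lfloor\log_2n\rfloor$, let $\va_i$ retain the entries with ranks in $[2^i,2^{i+1})$. Put
\[
\vs_i=\sum_{j<i}\va_j,\qquad\vb_i=\sum_{j>i}\va_j,\qquad\alpha_i=2^{i/2}\|\va_i\|_\infty .
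\]
Each triple $(2^i,\vs_i,\va_i)$ is admissible. Let $\vGa_k^{(i)}$ be its increment. We have $\alpha_0\le\|\vv\|_2$, and $\alpha_i^2\le2\|\va_{i-1}\|_2^2$ for $i\ge1$. Consequently,
\begin{equation}\label{eq:alpha}
\sum_i\alpha_i^2\le3\|\vv\|_2^2\le1,\qquad\sum_i\alpha_i\le\sqrt{I+1}\le\sqrt t .
\end{equation}
Also $\|\vb_i\|_2\le1/2$ and $2^{i/2}\|\vb_i\|_\infty\le\alpha_i$.

Since $\vG_k(\vs_i)=\sum_{j<i}\vGa_k^{(j)}$, summation by parts gives
\[
\sum_i\langle\vG_k(\vs_i),\vB_k\va_i\rangle=\sum_i\langle\vGa_k^{(i)},\vB_k\vb_i\rangle .
\]
By \eqref{eq:E3}, \eqref{eq:Gamma} and \eqref{eq:alpha}, the average of the right side over $k$ has modulus at most
\[
19\kappa(M+\kappa)\sum_i\alpha_i\Big(\frac1{2\sqrt t}+\alpha_i\Big)\le29\kappa(M+\kappa).
\]
We now sum \eqref{eq:inc} over $i$, starting from $E(\bs0)=0$. This yields $M^2\le(58+137)\kappa(M+\kappa)$, and hence $M\le196\kappa$.

\textbf{Step 5: From the grid to all vectors.}
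By homogeneity, it suffices to consider $\|\vv\|_2=1/2$. Rounding real and imaginary parts toward zero gives $\vs\in\V$ with $\|\vv-\vs\|_2\le2\kappa$, and so $\|\vs\|_2\ge1/4$. Since $r_k(\vs)\le1+\|\vB_k\vs\|_2$,
\[
\big|\|\vB_k\vs\|_2-\|\vs\|_2\big|=|r_k(\vs)-1|\,\frac{r_k(\vs)+1}{\|\vB_k\vs\|_2+\|\vs\|_2}\le8|r_k(\vs)-1| .
\]
By \eqref{eq:parseval} and \eqref{eq:E1}, $\av{\vB_k(\vv-\vs)}\le4\kappa$. Therefore
\[
\av{\|\vB_k\vv\|_2-\|\vv\|_2}\le8M+6\kappa\le1574\kappa\le\delta\|\vv\|_2,
\]
which is \eqref{eq:iso}. For a unit vector, each dark frequency contributes more than $1/(4n)$ to the left side of \eqref{eq:iso}. This gives the last assertion.
\end{proof}

\end{document}
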